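# The Merchant Problem with Revisits: Undecidability and NP-Hardness on a Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A merchant drives a van of fixed capacity and earns money by carrying commodities from their sources to their destinations. Verweij and Aardal studied the case in which no city is visited twice. We allow revisits, and show that the problem can then express Diophantine equations on a fixed road network.

If goods are divisible, there is no time limit, and some demands are unlimited, then it is undecidable whether the merchant can make any profit. This holds on a single ring road with one bypass, with the capacity, the costs, the prices and all but two demands fixed. For positive travel times and costs, dropping any one of the three conditions makes the question decidable. In the undecidable setting, the optimal profit can still be computed to within any additive error.

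With finite demands and a finite time limit, we show that it is $\mathcal{NP}$-hard on another fixed network to decide whether all demand can be delivered. Here the capacity, the demands and the time limit are given in binary. The result holds for divisible and for indivisible goods, and for divisible goods the problem is $\mathcal{NP}$-complete.

## 1 Introduction

A *merchant* leaves a depot in a van of limited capacity. He is paid for each unit of a commodity that he carries from its source to its destination, and he pays for the distance he drives. Verweij and Aardal [14] introduced the problem of choosing his route and load as the Merchant Subtour Problem (MSP), the pricing problem of an industrial pickup and delivery problem.

They assume that the route is a directed cycle. The loading problem on a given route is then totally unimodular, so divisibility of the goods is irrelevant, and on a fixed network the MSP reduces to a constant number of linear programs. They also observe that, under a finite time limit and positive travel times, repeated visits can be restored by duplicating nodes.

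This paper asks what happens without the cycle assumption. One might expect repeated visits to be a matter of bookkeeping, as they are for the travelling salesman, whose problem stays polynomial for a fixed number of cities however often they are visited [4]. We prove two results to the contrary.

- **Undecidability (Theorem 4.1).** With divisible goods, no time limit, and unlimited demand for some commodities, no algorithm decides whether a profitable walk exists. This is so on one fixed network, with only two demands varying. In particular, no computable number of node duplicates suffices.
- **Hardness for a fixed number of cities (Theorem 5.3).** With a finite time limit and finite demands, and all numbers in binary, the problem is $\mathcal{NP}$-hard on one fixed network. So is the question whether all demand can be delivered in time. For indivisible goods, this result needs no change to the model of [14] other than allowing revisits.

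Theorems 2.3 and 6.1 show how far these results can go. Each of the three conditions in the first result is needed, and that result cannot be strengthened to an additive gap. For divisible goods the fixed-network problem of the second result is in $\mathcal{NP}$.

The source of the difficulty is a product. If an amount $X$ of space in the van serves a commodity on each of $n$ repetitions of a loop, it ships $Xn$ units. The merchant chooses both $X$ and $n$, so a demand constraint is bilinear. With divisible goods $X$ can equal $1/n$ for arbitrarily large $n$, and bounded demands can then constrain unbounded integers.

### 1.1 Problem Definition

An instance consists of a directed graph $G=(V,A)$, a *depot* $s\in V$, and positive integer travel times $t_a$ and costs $c_a$ for $a\in A$. There is a set $K$ of *commodities*, each an ordered pair of distinct cities. Commodity $k$ has a rational *price* $p_k\ge0$ and a *demand* $d_k\in\mathbb Q_{\ge0}\cup\{\infty\}$. The van has a positive integer *capacity* $D$, and the *time limit* is $T\in\mathbb N\cup\{\infty\}$. Finite numbers are written in binary, and $\mathbb N$ contains $0$. We call $(G,s,t,K)$ the *network*.

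**Definition 1.1.** A *merchant walk* is a pair $(W,f)$. Here $W=(v_0,\dots,v_N)$ is a closed walk with $v_0=v_N=s$ and $N\ge 0$. A *shipment* is a pair $(i,j)$ with $i<j$ and $(v_i,v_j)\in K$, and $f_{ij}\ge0$ is the amount loaded at position $i$ and unloaded at position $j$. We write $z_k$ for the total amount shipped of commodity $k$.

**Definition 1.2.** A merchant walk is *feasible* if

(i) $\sum_{i\le l<j}f_{ij}\le D$ for $l=0,\dots,N-1$,

(ii) $z\le d$, and

(iii) $t(W)\le T$.

Its *profit* is $p^Tz-c(W)$.

Goods are *divisible* if $f$ may be real, and *indivisible* if $f$ must be integral. There is no transshipment. Let OPT be the supremum of the profits of feasible merchant walks. Staying at the depot shows that $\mathrm{OPT}\ge0$.

The *profit question* asks whether $\mathrm{OPT}>0$. This is the question that a pricing routine must answer. For finite $d$ and $T$, the *delivery question* asks whether some feasible merchant walk has $z=d$.

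Our lower bounds use undirected graphs with unit travel times. They remain true if $G$ is replaced by the complete graph with shortest-path times and costs, because each arc of that graph can be expanded into a path of $G$.

### 1.2 Related Literature

For indivisible goods, the delivery question is the non-preemptive dial-a-ride problem [2] with multiplicities in binary. Zhao and Xiao [15] give approximation algorithms and inapproximability results for it. It is also the single-vehicle pickup and delivery problem with split loads of Nowak, Ergun and White [13], when demands may exceed the capacity. The lower bounds in [14, 15] use a growing number of cities.

The closest earlier observation is due to Haddad et al. [7]. They show that an optimal route with split loads can have exponentially many visits. In their example one load stays on board while the remaining space shuttles another, which is a simple instance of the product above.

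For a fixed number of types, the many-visits travelling salesman problem (Cosmadakis and Papadimitriou [4]) and bin packing (Goemans and Rothvoss [6]) are polynomial. Theorem 5.3 shows that pickup and delivery is not, unless $\mathcal P=\mathcal{NP}$.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [5, 12] and the hardness of quadratic congruences proved by Manders and Adleman [11]. The former was applied to quadratically constrained integer programming by Jeroslow [8], and to tropical automata by Krob [9]. We view the contents of the van as a population of automata reading a common word. Such populations are studied by Bertrand et al. [1] and by Colcombet, Fijalkow and Ohlmann [3], although we use none of their results.

## 2 The Loading Problem on a Closed Walk

### 2.1 Lanes

A *lane* on $W$ is a set $\lambda$ of shipments no two of which are on board at the same time. It is a possible load for a van of capacity one. Let $z(\lambda)\in\mathbb N^K$ count its shipments per commodity. The next lemma is a form of the interval-matrix property used in [14, Lemma 2.1].

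**Lemma 2.1.** *A load $f$ satisfies Definition 1.2(i) if and only if it is a combination of lanes with weights $y_\lambda\ge0$ that sum to $D$. If $f$ is integral, the weights can be chosen integral. For divisible goods, the same vector $z$ is obtained with at most $|K|+1$ lanes.*

*Proof.* Sufficiency is clear. For necessity, identify the van with $[0,D)$ and treat the shipments in order of their loading position. Give shipment $(i,j)$ a finite union of intervals of total length $f_{ij}$ that is free at position $i$. This is possible by Definition 1.2(i), and if $f$ is integral we can use unit intervals with integer ends. Every point of $[0,D)$ now carries a lane. Let $y_\lambda$ be the measure of the points that carry $\lambda$. The last claim is Carathéodory's theorem applied to $z/D$. □

### 2.2 Decidable Cases

For $r\ge1$, let $\Gamma_r$ be the directed multigraph with vertex set $V\times(K\cup\{\varnothing\})^r$. A vertex records a city and the contents of $r$ lanes. An arc consists of three actions: load commodities available in the current city into some empty lanes, traverse an arc of $G$, and unload some lanes whose destination is the new city. Put $\hat s=(s,\varnothing,\dots,\varnothing)$. Call an integer vector $x\ge 0$ on the arcs of $\Gamma_r$ *admissible* if it is zero, or is a circulation whose support is connected and meets $\hat s$.

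**Lemma 2.2.** *The closed walks from $\hat s$ in $\Gamma_r$ correspond to the choices of a closed walk $W$ and lanes $\lambda_1,\dots,\lambda_r$ on it. Their vectors of arc multiplicities are exactly the admissible vectors $x$. The quantities $t(W)$, $c(W)$ and $z(\lambda_i)$ are linear in $x$.*

*Proof.* The first and third claims hold by construction. The second is Euler's theorem. □

Once the support is chosen, admissibility is a system of linear constraints. We can therefore decide whether an admissible $x$ satisfies given mixed integer linear constraints.

**Theorem 2.3.** *(i) The profit question is decidable if $T$ is finite, or all demands are finite, or goods are indivisible.*

*(ii) For divisible goods, finite $T$, and $|K|$ bounded by a constant, the profit and delivery questions are in $\mathcal{NP}$.*

*Proof.* On a given walk, the best load is found by linear or integer programming. If $T$ is finite, then $N\le T$. If all demands are finite, a profitable walk has $N\le c(W)<p^Td$. In both cases finitely many walks remain. For indivisible goods, Lemma 2.1 gives $D$ lanes of weight one, so feasibility and profit are linear in an admissible vector of $\Gamma_D$. This proves (i).

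For (ii), take $r=|K|+1$, so that $\Gamma_r$ has polynomial size. A certificate is an admissible $x$ with $t(W)\le T$, and its entries are at most $T$. Given $x$, the weights of the $r$ lanes are found by linear programming. □

For indivisible goods with both the network and $D$ fixed, the integer programs in this proof have fixed dimension and can be solved in polynomial time [10].

The rest of the paper is arranged as follows. Section 3 turns bilinear equations into networks. Sections 4 and 5 prove the two lower bounds. Section 6 treats additive approximation.

## 3 Bilinear Equations on a Ring Road

In this section we build a network on which the route spells a word and every lane that wastes no space runs an automaton on that word. We then give automata that evaluate bilinear forms.

### 3.1 Runs and Flows

Fix $\ell\ge1$. A *letter* is a string in $\{0,1\}^\ell$, and a *pattern* is a string in $\{0,1,*\}^\ell$. A letter *matches* a pattern if the two agree wherever the pattern has no star.

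An *automaton* has a finite state set $Q$, initial states $I\subseteq Q$, final states $F\subseteq Q$, and a set $\Delta$ of transitions $(q,x,q')$, where $x$ is a pattern. A *run* on a nonempty word $\sigma_1\cdots\sigma_m$ is a walk of $m$ transitions from $I$ to $F$ whose $i$-th pattern is matched by $\sigma_i$. Its *profile* is
$$(\mu,\nu,\zeta)\in\mathbb R^I\times\mathbb R^F\times\mathbb R^\Delta,$$
where $\mu$ and $\nu$ indicate its first and last states and $\zeta$ counts its transitions.

A *flow* is a nonnegative combination of runs on one common word. Its profile is the corresponding combination of profiles. It is *integral* if its weights are integers. We write $|\mu|$ for the sum of the entries of $\mu$.

### 3.2 The Network of an Automaton

First subdivide every transition into a path of $\ell$ transitions through new states, labelled by the successive symbols of its pattern. The runs of the resulting one-bit automaton are the original runs, read bit by bit. Let $M$ exceed its total number of states and transitions.

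Take a cycle of length $6M$ and give its vertices the *levels* $0,\dots,6M-1$ in order. *Section* $j$ consists of the levels $jM,\dots,(j+1)M-1$. Add a second copy of section 1, joined to the last vertex of section 0 and the first vertex of section 2. The two copies are *road 0* and *road 1*. Every edge can be used in both directions and takes time one. We call this graph a *ring road with one bypass*.

A step is *forward* if it raises the level by one modulo $6M$. Every step changes the level by $\pm1$. Hence, if a forward walk of length less than $3M$ leads from $u$ to $v$, then it is a shortest walk, and every shortest walk from $u$ to $v$ is forward.

For each state $q$ of the one-bit automaton choose cities $q^0,q^2,q^4$ in sections 0, 2 and 4. For each transition $\tau$ with label $b\in\{0,1\}$ choose a city $\tau$ on road $b$. Put the depot $s$ in section 4. All these cities are distinct. The commodities are:

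- $(q^0,\tau)$ and $(\tau,q'^2)$ for each transition $\tau=(q,b,q')$ with $b\in\{0,1\}$;
- $(q^0,q'^2)$ for each transition $(q,*,q')$;
- the *return commodities* $(q^2,q^4)$ and $(q^4,q^0)$ for each state $q$;
- the *start commodities* $(s,q^0)$ for $q\in I$;
- the *end commodities* $(q^2,s)$ for $q\in F$.

Each commodity $k$ spans a forward walk of length $\operatorname{dist}_k<3M$. The *key commodity* of an original transition is the first commodity on its subdivided path.

The *waste* of a lane on a walk of length $N$ is
$$\omega(\lambda)=N-\sum_k\operatorname{dist}_k\,z_k(\lambda).$$
It is the number of arcs on which the lane is empty plus the total detour of its shipments, so it is a nonnegative integer. A lane is *tight* if $\omega(\lambda)=0$. If $N>0$, a tight lane begins with a start commodity. It is *regular* if it is tight and contains exactly one shipment of a start commodity.

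A forward closed walk from $s$ *spells* the sequence of roads that it takes in its successive laps. Every nonempty word is spelled in this way, using $\ell$ laps per letter.

**Lemma 3.1.** *Suppose that $W$ has a regular lane. Then $W$ is forward and spells a word $w$, and the regular lanes on $W$ correspond one-to-one to the runs on $w$. Conversely, every run on a word gives a regular lane on the walk that spells it. There is an injective linear map $\Lambda$, depending only on the automaton, that sends the profile of a run to $z(\lambda)$ for its lane $\lambda$.*

*Proof.* The shipments of a tight lane cover every arc of $W$ and follow shortest walks. So $W$ is forward, and each shipment ends in the city where the next begins. A regular lane does not unload at $s$ before the end, because it would then need a second start commodity. Its shipments therefore form a chain
$$s,\ q_0^0,\ \tau_1,\ q_1^2,\ q_1^4,\ q_1^0,\ \tau_2,\ \dots,\ q_{m'}^2,\ s,$$
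in which the city $\tau_i$ is absent if the $i$-th transition is labelled $*$. Here $q_0\in I$ and $q_{m'}\in F$. The $i$-th transition takes place in lap $i$, and a city on road $b$ can be served in that lap exactly when the van takes road $b$. These chains are thus precisely the runs of the one-bit automaton on the spelled bits. In particular $m'$ is a multiple of $\ell$.

The start and end commodities record $\mu$ and $\nu$, and the commodities of a transition record its count. Each return commodity of $q$ is used once per transition entering $q$, less one if the run ends in $q$. This defines $\Lambda$. The start, end and key commodities determine the profile, so $\Lambda$ is injective. □

### 3.3 Bilinear Systems

A *bilinear system* has variables $n_1,\dots,n_P\in\mathbb N$ and the constant $n_0=1$. It also has finitely many *classes*. Class $i$ has a *mass* $\mu_i$ and two *parts*, which are real variables $X_i,\bar X_i\ge0$ with $X_i+\bar X_i=\mu_i$. The equations are
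$$\sum_{(Y,j)\in E_h}Y\,n_j=\rho_h\qquad(h=1,\dots,H),\tag{1}$$
where $E_h$ is a list of *terms*, each consisting of a part $Y$ and an index $j\in\{0,\dots,P\}$. Different occurrences of a term are treated as different terms. The *shape* of the system is everything except the numbers $\mu_i$ and $\rho_h$.

We build an automaton from the shape. It uses the symbols $\#$, $\bullet$, $a_0,\dots,a_P$, and $\mathrm{in}_\theta,\mathrm{out}_\theta$ for each term $\theta$. Code these as distinct letters, with $\ell$ large enough to leave two letters unused. The *block* $U_j$ is $a_j$ followed by $\mathrm{in}_\theta\bullet\mathrm{out}_\theta$ for each term $\theta$ with index $j$, in a fixed order. Let
$$\mathcal L=\#\,U_0\,\{U_1,\dots,U_P\}^*\,\#.$$

One component of the automaton, the *control*, is a deterministic automaton for $\mathcal L$ with one initial and one final state. The remaining states are an initial state $\alpha_i$ and a final state $\varphi_i$ for each class, a state for each part, and a state $g_h$ for each equation. The remaining transitions are:

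- $(\alpha_i,\#,Y)$ and $(Y,\#,\varphi_i)$ for both parts $Y$ of class $i$;
- $(Y,\mathrm{in}_\theta,g_h)$ and $(g_h,\mathrm{out}_\theta,Y)$ for each term $\theta=(Y,j)$ of equation $h$;
- $(g_h,\bullet,g_h)$, called the *meter* of equation $h$;
- $(Y,\sigma,Y)$ for each part $Y$ and each symbol $\sigma$ other than $\#$ and the symbols $\mathrm{in}_\theta$ of the terms of $Y$.

**Lemma 3.2.** *The control has a run on $w$ if and only if $w\in\mathcal L$. Suppose that $w\in\mathcal L$ contains $n_j$ blocks $U_j$. Then the runs on $w$ are the control run and one run for each part, which goes from $\alpha_i$ to $\varphi_i$ for the class $i$ of that part. If the run of each part $Y$ has weight $Y$, the count of meter $h$ is the left-hand side of (1).*

*Proof.* The first claim holds by construction. On the first $\#$, a run from $\alpha_i$ chooses a part $Y$ of class $i$. After that it is forced. On $\mathrm{in}_\theta\bullet\mathrm{out}_\theta$ it stays at $Y$, unless $\theta$ is a term of $Y$. In that case it moves to the state $g_h$ of the equation containing $\theta$, uses the meter once, and returns to $Y$. So each term $(Y,j)\in E_h$ contributes $Yn_j$ to meter $h$. □

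## 4 The Undecidability of the Profit Question

In this section we prove the main theorem.

**Theorem 4.1.** *Let $S$ be a recursively enumerable set of positive integers. There are instances $\mathcal I_1,\mathcal I_2,\dots$ with divisible goods and $T=\infty$ such that $\mathcal I_e$ has $\mathrm{OPT}>0$ if and only if $e\in S$. They share one ring road with one bypass, and the same depot, commodities, capacity, costs and prices. Two demands of $\mathcal I_e$ are $1/e$ and $1-1/e$. Every other demand is $1$ or $\infty$, independently of $e$.*

A merchant may accept a small amount of waste, and a very thin lane can fill a meter during a very long walk. We therefore offer a reward that decreases like the fourth power of the length of the walk. It is then too small to pay for any useful deviation.

### 4.1 The Instances

By [5, 12], there is an integer polynomial $\mathcal{F}$ such that $e\in S$ if and only if $\mathcal F(e,x_1,\dots,x_u)=0$ has a solution in positive integers. Move the negative monomials to the other side, add one to both sides, and name every intermediate result. This gives a fixed list of equations
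$$n_i+n_j=n_k\quad\text{or}\quad n_in_j=n_k\qquad(i,j,k\in\{0,\dots,P\}),\tag{2}$$
with $n_0=1$, that has a solution in positive integers with $n_1=e$ if and only if $e\in S$.

Put $n=n_0+\dots+n_P$. We use classes of mass one with parts $X_j,\bar X_j$ for $j=0,\dots,P$ and $B_j,\bar B_j$ for $j=1,\dots,4$. The bilinear system is

$$
\begin{aligned}
X_jn_j&=1 &&\text{for } j=0,\dots,P, &&\text{(3a)}\\
X_kn_i+X_kn_j&=1 &&\text{for each equation } n_i+n_j=n_k, &&\text{(3b)}\\
X_kn_i+\bar X_jn_0&=1 &&\text{for each equation } n_in_j=n_k, &&\text{(3c)}\\
X_1n_0=1/e,\quad \bar X_1n_0&=1-1/e, && &&\text{(3d)}\\
B_1n=1,\quad B_jn+\bar B_{j-1}n_0&=1 &&\text{for } j=2,3,4. &&\text{(3e)}
\end{aligned}
$$

Each product $B_jn$ stands for $P+1$ terms. A positive solution of (2) with $n_1=e$ gives a solution of (3) with $X_j=1/n_j$ and $B_j=n^{-j}$. The right-hand sides sum to $H-1$ for every $e$.

Take the automaton of this shape, but let the last transition of the part $B_4$ lead to a final state $\varphi^*$ of its own. Apart from this final state, Lemma 3.2 is unchanged. Take the network of the automaton, and call the end commodity of $\varphi^*$ the *bonus commodity*.

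Let $D=|I|=P+6$, and let each edge cost $D$ per traversal. Put
$$\gamma=\frac{D}{2(H-1)},\qquad C=\ell\,\bigl(2+\max_j|U_j|\bigr).$$
A word of $\mathcal L$ takes at most $Cn$ laps. Fix a rational $\beta>0$ with
$$\beta\le\tfrac1{24},\qquad \beta\,(2/\gamma+8C)\le\tfrac1{10}.\tag{4}$$
The prices and demands of $\mathcal I_e$ are as follows.

| commodity $k$ | price $p_k$ | demand $d_k$ |
|---|---|---|
| start commodity | $\operatorname{dist}_k-\frac12$ | $1$ |
| key commodity of meter $h$ | $\operatorname{dist}_k+\gamma$ | $\rho_h$ |
| bonus commodity | $\operatorname{dist}_k+\beta$ | $1$ |
| any other | $\operatorname{dist}_k$ | $\infty$ |

### 4.2 The Profit of a Merchant Walk

Consider a feasible merchant walk with $N>0$, decomposed as in Lemma 2.1. Let $z_h$ be the amount shipped of the key commodity of meter $h$. Let $\mathrm{st}(\lambda)$ and $\mathrm{bo}(\lambda)$ count the start and bonus shipments of a lane. The travel cost is $N\sum_\lambda y_\lambda$, and $\gamma\sum_h\rho_h=\frac12\sum_\lambda y_\lambda$. Hence the profit equals
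$$\sum_\lambda y_\lambda\Bigl(\tfrac12-\omega(\lambda)-\tfrac12\mathrm{st}(\lambda)+\beta\,\mathrm{bo}(\lambda)\Bigr)-\gamma\sum_h(\rho_h-z_h).\tag{5}$$

**Lemma 4.2.** *Let $\eta$ be the total weight of the lanes that are not regular, and let $B$ be the total weight of the regular lanes that end with the bonus commodity. Then the profit is at most*
$$\beta B-\frac\eta4-\gamma\sum_h(\rho_h-z_h),$$
*with equality if $\eta=0$.*

*Proof.* For a regular lane, the bracket in (5) is $\beta\,\mathrm{bo}(\lambda)$, and $\mathrm{bo}(\lambda)\in\{0,1\}$.

For any other lane put $\xi=\omega(\lambda)+\frac12\mathrm{st}(\lambda)$. Either $\omega(\lambda)\ge1$ or $\mathrm{st}(\lambda)\ge2$, so $\xi\ge1$. At position $0$, and after each bonus shipment except possibly the last, the lane is empty at $s$ and the walk continues. On the next arc the lane either stays empty or begins a start shipment. Therefore
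$$\mathrm{bo}(\lambda)\le\omega(\lambda)+\mathrm{st}(\lambda)\le2\xi.$$
The bracket is at most $\frac12-(1-2\beta)\xi\le-\frac14$. □

*Proof of Theorem 4.1.* Suppose that $e\in S$. Take the solution of (3) given above, and a word of $\mathcal L$ with $n_j$ blocks $U_j$. Give the control run weight one, and the run of each part the value of that part. By Lemmas 3.1 and 3.2 this is a feasible merchant walk with $\eta=0$ and $z_h=\rho_h$ for all $h$. Its profit is $\beta n^{-4}>0$.

Conversely, suppose that a feasible merchant walk has positive profit. Then $N>0$. Since $z_h\le\rho_h$, Lemma 4.2 gives
$$\eta<4\beta B,\qquad \rho_h-z_h<\beta B/\gamma\quad\text{for all }h.\tag{6}$$

*The route spells a word of $\mathcal L$.* The demand of the bonus commodity gives $B\le1$, so $\eta<1/6$. The regular lanes have total weight $D-\eta$, and each of the $D$ start commodities has demand one. Every initial state therefore begins regular lanes of total weight between $1-\eta$ and $1$. In particular the control has a run, and the route spells a word of $\mathcal L$.

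Let $n_j$ count the blocks $U_j$ of this word, and assign to each part the weight of its run. Then $B=B_4$, and the two parts of each class satisfy
$$1-\eta\le Y+\bar Y\le1.\tag{7}$$
Let $\hat\rho_h$ be the left-hand side of equation $h$ at these values. By Lemma 3.2 it is the contribution of the regular lanes to $z_h$. The route is forward and has at most $Cn$ laps, so no lane uses a key commodity more than $Cn$ times. Hence
$$\hat\rho_h\le z_h\le\rho_h,\qquad z_h-\hat\rho_h\le\eta\,Cn.\tag{8}$$

*All errors are small.* Apply $\hat\rho_h\le\rho_h$ to (3e). This gives $B_1\le1/n$ and, by (7),
$$B_jn\le1-\bar B_{j-1}\le B_{j-1}+\eta\qquad(j=2,3,4).$$
So $B\le n^{-4}+3\eta$. By (4) and (6) we have $3\eta\le B/2$, and therefore $B\le2n^{-4}$.

Put $\delta=n^{-3}/10$. Now (4), (6) and (8) give
$$\eta\le8\beta n^{-4}\le\delta,\qquad 0\le\rho_h-\hat\rho_h\le\beta\,(2/\gamma+8C)\,n^{-3}\le\delta.$$
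Thus every equation of (3), and every equation $Y+\bar Y=1$, holds to within $\delta$.

*The integers satisfy (2) exactly.* By (3a) we have $n_j\ge1$ and $|X_j-1/n_j|\le\delta$ for all $j$. Substituting in (3b), (3c) and (3d) gives, respectively,
$$\Bigl|\frac{n_i+n_j}{n_k}-1\Bigr|\le3n\delta,\qquad\Bigl|\frac{n_i}{n_k}-\frac1{n_j}\Bigr|\le4n\delta,\qquad\Bigl|\frac1{n_1}-\frac1e\Bigr|\le2\delta.$$
If nonzero, the three left-hand sides are at least $1/n$, $1/n^2$ and $1/(n_1(n_1+1))$. Each of these is at least $1/(2n^2)$, which exceeds $4n\delta$. So all three left-hand sides vanish. The $n_j$ solve (2) with $n_1=e$, and $e\in S$. □

**Corollary 4.3.** *There is a fixed network on which, for divisible goods, $T=\infty$, and demands that may be unlimited, the following hold.*

*(i) The profit question is undecidable.*

*(ii) No computable function of the instance bounds the number of visits per city that a profitable walk needs.*

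*(iii) No algorithm always returns a feasible merchant walk that earns a positive fraction of* OPT*, even if the fraction may depend on the instance.*

*Proof.* Take an undecidable $S$ in Theorem 4.1. A bound as in (ii) would leave finitely many linear programs to solve. An algorithm as in (iii) would return a profitable walk whenever one exists. Either would decide $S$. □

## 5 NP-Hardness on a Fixed Network

In this section all demands and the time limit are finite, and all demand must be delivered. The number of uses of every transition must now be fixed in advance. Section 5.1 shows how to do this when only the meter counts are known.

### 5.1 Prescribed Profiles

**Lemma 5.1.** *Let $\pi=(\mu,\nu,\zeta)$ be an integral vector with $D=|\mu|>0$ and $d=\Lambda(\pi)\ge0$. Put $T=\lfloor\sum_k\operatorname{dist}_kd_k/D\rfloor$. On the network of the automaton, the delivery question for divisible goods has a positive answer if and only if some flow has profile $\pi$. The same holds for indivisible goods and integral flows.*

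*Proof.* A flow with profile $\pi$ gives regular lanes of total weight $D$ that ship $d$. They are tight, so $DN=\sum_k\operatorname{dist}_kd_k$ and $N=T$.

Conversely, let a feasible merchant walk ship $d$. Then $N>0$, and
$$\sum_\lambda y_\lambda\omega(\lambda)=DN-\sum_k\operatorname{dist}_kd_k\le0.$$
Every lane of positive weight is therefore tight, and so begins with a start commodity. The start commodities have total demand $D$, so all these lanes are regular. By Lemma 3.1 they form a flow, whose profile is $\pi$ because $\Lambda$ is injective. By Lemma 2.1, integrality is preserved in both directions. □

The next lemma adds one more unit of space to the van. This unit waits until the computation is over and then uses up the remaining demand along an Euler tour.

**Lemma 5.2.** *Let $\mathcal A$ be the automaton of a shape. There is an automaton $\mathcal A'$ with the following property. Given nonnegative integral $\mu,\nu,\rho$ with $|\mu|=|\nu|>0$ and an integer $m\ge1$, one can compute in polynomial time an integral vector $\pi'$ for $\mathcal A'$, with $\Lambda(\pi')\ge0$ and start weight $|\mu|+1$, such that:*

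*(i) if $\mathcal A$ has an integral flow on a word of length $m$ with start vector $\mu$, end vector $\nu$ and meter counts $\rho$, then $\mathcal A'$ has an integral flow with profile $\pi'$;*

*(ii) if $\mathcal A'$ has a flow with profile $\pi'$, then $\mathcal A$ has a flow with start vector $\mu$, end vector $\nu$ and meter counts $\rho$.*

*Proof.* Let $\mathsf S$ and $\mathsf J$ be two letters that $\mathcal A$ does not use. The letters of $\mathcal A'$ have an extra first bit, the *phase*. A meter with label $\sigma$ receives the pattern $0\sigma$. Every other old transition with label $\sigma$ receives $*\sigma$. Add three states *wait*, *hub* and *park*. The initial states are $I\cup\{\textit{wait}\}$, and the final states are *hub* and *park*.

Put $D_0=|\mu|$. The start vector of $\pi'$ is $\mu$ plus one unit at *wait*. Its end vector has $D_0$ units at *park* and one at *hub*. On the old transitions prescribe the counts $\zeta'$, equal to $\rho$ on the meters and to $mD_0$ elsewhere.

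For $q\in Q$, let $\zeta'^+_q$ and $\zeta'^-_q$ be the sums of $\zeta'$ over the old transitions leaving and entering $q$. Extend $\mu$ and $\nu$ to $Q$ by zeros. The new transitions and their counts are:

| transition | count |
|---|---|
| $(\textit{wait},\,0{*}^\ell,\,\textit{wait})$ | $m$ |
| $(\textit{wait},\,1\mathsf S,\,\textit{hub})$ | $1$ |
| $(q,\,1\mathsf S,\,\textit{park})$ for $q\in F$ | $\nu_q$ |
| $(\textit{hub},\,1\mathsf J,\,q)$ for $q\in Q$ | $1+\nu_q+\zeta'^+_q$ |
| $(q,\,1\mathsf J,\,\textit{hub})$ for $q\in Q$ | $1+\mu_q+\zeta'^-_q$ |
| $(\textit{park},\,1{*}^\ell,\,\textit{park})$ | $D_0m'$ |

Here $m'$ is $|\zeta'|-mD_0$ plus the sum of all counts in the fourth and fifth rows. Some old transition is not a meter, so $m'>0$. The counts entering *park* and *hub* are at least $D_0$ and $1$, so $\Lambda(\pi')\ge0$.

For (i), let $\zeta$ be the transition counts of the given flow. Since $|\zeta|=mD_0$, the vector $\zeta'-\zeta$ is nonnegative, and it vanishes on the meters. Form a multigraph on $Q\cup\{\textit{hub}\}$ from $\zeta'-\zeta$ and the fourth and fifth rows of the table. At $q\in Q$, its in-degree minus its out-degree is
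$$(\nu_q+\zeta^+_q)-(\mu_q+\zeta^-_q)=0,$$
by conservation of the given flow. The multigraph is therefore balanced at *hub* too. It is connected and has $m'$ arcs, so it has an Euler tour from *hub*. Each transition of this tour matches a letter of phase 1.

Read the given word in phase 0, then $1\mathsf S$, and then the letters of the tour. The old runs finish by parking. One new run waits and then follows the tour. This flow has profile $\pi'$.

For (ii), the runs from *wait* must leave it, so the word has a letter of phase 1. They are still at *wait* when the first such letter arrives, so this letter is $1\mathsf S$. The count of the loop at *wait* shows that $m$ letters precede it.

On this prefix the other runs use only old transitions, and on $1\mathsf S$ they all move to *park*. Their weight is $D_0=|\nu|$, so they exhaust the counts in the third row. Hence they finish the prefix with end vector $\nu$. From *park* only letters of phase 1 can be read, so no meter is used after the prefix. The restriction to the prefix is the required flow of $\mathcal A$. □

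### 5.2 Quadratic Congruences

Manders and Adleman [11] proved that the following problem is $\mathcal{NP}$-complete: given positive integers $a,b,R$ in binary, is there an integer $x$ with $0\le x\le R$ and $x^2\equiv a\pmod b$?

**Theorem 5.3.** *There is a ring road with one bypass, with a fixed depot and a fixed set of commodities, on which the delivery question with input $(D,d,T)$ in binary is $\mathcal{NP}$-hard. This holds for divisible and for indivisible goods, and for divisible goods the question is $\mathcal{NP}$-complete. On the same network, with fixed prices and unit costs, computing* OPT *is $\mathcal{NP}$-hard.*

*Proof.* Use three classes, with masses $\mu_1=1$, $\mu_2=b$ and $\mu_3=R$, and variables $n_1,\dots,n_4$. Write $\mu_in_j$ for the two terms $X_in_j+\bar X_in_j$. Consider the system
$$\mu_1n_1+\mu_1n_2=R,\qquad \mu_1n_2+X_3n_0=R,\qquad X_3n_1+\mu_2n_3=a+bR^2.\tag{9}$$
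Its shape does not depend on $a,b,R$. The variable $n_4$ occurs in no term, so the block $U_4$ is a single letter.

In any solution, the first two equations give $X_3=n_1\le R$, and the third gives $n_1^2\equiv a\pmod b$. Conversely, a root $x\le R$ gives the integral solution
$$n_1=X_3=x,\qquad n_2=R-x,\qquad n_3=\frac{a+bR^2-x^2}{b}\le a+R^2,$$
with $X_1=1$ and $X_2=b$. In that case we can choose $n_4$ so that the corresponding word has length exactly
$$m=2+|U_0|+R\,(|U_1|+|U_2|)+(a+R^2)\,|U_3|.$$

Let $\mathcal A$ be the automaton of this shape. Let $\mu$ and $\nu$ put the mass of class $i$ on $\alpha_i$ and $\varphi_i$, and one unit on the initial and final state of the control. Let $\rho$ be the right-hand side of (9). Apply Lemma 5.2 and then Lemma 5.1. The network of $\mathcal A'$ is fixed, and $(D,d,T)$ is computed in polynomial time.

If the congruence has a root $x\le R$, Lemma 3.2 gives an integral flow of $\mathcal A$ on a word of length $m$. All demand can then be delivered with indivisible goods. If all demand can be delivered, even with divisible goods, then $\mathcal A$ has a flow with start vector $\mu$ and meter counts $\rho$. The control has positive weight, so Lemma 3.2 gives a solution of (9), and hence a root. This proves hardness for both kinds of goods. Membership in $\mathcal{NP}$ for divisible goods is Theorem 2.3(ii).

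Finally, set $p_k=2\operatorname{dist}_k$ and $c_a=1$. Every merchant walk that respects the capacity has $N\ge\sum_k\operatorname{dist}_kz_k/D$. So a feasible one has profit at most $(2-1/D)\sum_k\operatorname{dist}_kd_k$. By the choice of $T$, equality holds exactly when $z=d$. Computing OPT therefore answers the delivery question. □

**Corollary 5.4.** *Unless $\mathcal P=\mathcal{NP}$, the delivery question cannot be transformed in polynomial time into a mixed integer linear program whose number of integer variables is bounded in terms of the network alone.*

*Proof.* On the network of Theorem 5.3, Lenstra's algorithm [10] would solve such a program in polynomial time. □

## 6 Approximating the Optimal Profit

The profitable walks of Section 4 earn very little. In this section we show that any proof of undecidability must rely on arbitrarily small differences in profit.

**Theorem 6.1.** *For divisible goods and $T=\infty$, it is decidable whether* OPT *is finite. If it is, then for any given rational $\varepsilon>0$ it can be computed to within additive error $\varepsilon$.*

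*Proof.* Let $K_0$ be the set of commodities with finite demand, and put $\Pi=\sum_{k\in K_0}p_kd_k$. For a lane $\lambda$ on $W$ define
$$\psi(\lambda)=\sum_{k\notin K_0}p_kz_k(\lambda)-c(W)/D.$$
By Lemma 2.2 with $r=1$, we can decide whether $\psi(\lambda)>0$ for some walk and lane. If so, fill the van with the unlimited shipments of that lane and repeat the walk. This shows $\mathrm{OPT}=\infty$. Otherwise $\psi\le0$ always, and $0\le\mathrm{OPT}\le\Pi$.

Let $r=|K|+1$. For lanes $\lambda_1,\dots,\lambda_r$ on a common walk and weights $y_i>0$, put
$$u_i=y_i\bigl(1,\ \psi(\lambda_i),\ (z_k(\lambda_i))_{k\in K_0}\bigr),\qquad\sum_iu_i=(Y,\Psi,Z).$$
Call such a tuple $(u_1,\dots,u_r)$ *attainable*. Scale the weights by $D/Y$, and reduce the shipments of each $k\in K_0$ to its demand where necessary. The result is a feasible merchant walk of profit
$$\Phi=\frac{D\Psi}{Y}+\sum_{k\in K_0}p_k\min\Bigl\{\frac{DZ_k}{Y},\,d_k\Bigr\}.$$

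Conversely, take a feasible merchant walk of nonnegative profit. By Lemma 2.1, repeating lanes if necessary, it gives an attainable tuple with $Y=D$ for which $\Phi$ is its profit. Since $\psi\le0$ and $\Psi\ge-\Pi$, every $u_i$ lies in the box
$$\Omega=[0,D]\times[-\Pi,0]\times\prod_{k\in K_0}[0,d_k].$$

Divide $\Omega$ into closed rational boxes with sides at most $\delta\le D/(2r)$. For boxes $\Omega_1,\dots,\Omega_r$ we can decide whether their product contains an attainable tuple. Indeed, with $\xi_i=1/y_i$, the condition $u_i\in\Omega_i$ becomes
$$\bigl(1,\psi(\lambda_i),(z_k(\lambda_i))_{k\in K_0}\bigr)\in\xi_i\Omega_i,\qquad \xi_i\ge0.$$
This is linear in $\xi_i$ and in the admissible vector of $\Gamma_r$, and its first coordinate excludes $\xi_i=0$.

Consider the products that contain an attainable tuple and whose lowest corner has $Y\ge D/2$. Output the largest value of $\Phi$ at these corners. Every attainable tuple in $\Omega^r$ with $Y=D$ lies in such a product, and every attainable tuple has $\Phi\le\mathrm{OPT}$. On the part of $\Omega^r$ where $Y\ge D/2$, the function $\Phi$ has a computable Lipschitz constant $L$ in the maximum norm. The output is therefore within $L\delta$ of OPT, and it suffices to take $\delta$ with $L\delta\le\varepsilon$. □

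We make no claim about the efficiency of this algorithm, and we have not tried to keep the networks of Sections 4 and 5 small. Two questions remain open here. We do not know whether the delivery question on a fixed network is in $\mathcal{NP}$ for indivisible goods, where Carathéodory's theorem does not bound the number of lanes. We also do not know whether either lower bound holds on a path or on a ring road without a bypass.
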